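# Beating 3/4 for Directed Path Cover and 5/4 for Asymmetric Tours with Lengths in [1, 2]

Claude

*Autonomous unpublished manuscript*

### Abstract

*We give a deterministic polynomial-time algorithm for the asymmetric traveling-salesman problem with lengths in an interval $[1,a]$ whose approximation ratio is $1+(\frac14-c)(a-1)$. Here $c>0$ is a very small absolute constant, and no triangle inequality is assumed. For $a=2$ this beats the ratio $\frac54$, which has stood since 2004 even when every length is exactly 1 or 2. We also obtain ratio $\frac34+c$ for maximum directed path cover, and for the maximum-weight directed tour whenever any two opposite arcs of positive weight have equal weight. These results follow from one inequality that holds in every nonnegatively weighted directed graph. They do not improve the ratio for longest tours with unrestricted weights.*

## 1 Introduction

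In the *maximum asymmetric traveling-salesman problem* (Max ATSP), we are given a complete directed graph with nonnegative arc weights and seek a tour of greatest weight. Call a collection of vertex-disjoint directed paths a *path set*. Every path set extends to a tour, so the real task is to find a heavy path set. With weights 0 and 1, this is the *maximum directed path cover* problem.

Kosaraju, Park, and Stein [11] gave the first ratio above $\frac12$ for Max ATSP. They also observed that an $\alpha$-approximation for it yields a $(1+(1-\alpha)(a-1))$-approximation for the *shortest* directed tour when all lengths lie in $[1,a]$. They emphasized that this covers an entire interval of lengths, in contrast to methods designed for two values.

Their ratio of $\frac{38}{63}$ was raised to $\frac8{13}$ [4], $\frac58$ [13], $\frac23$ [9, 17], and $\frac7{10}$ [16]. (A preprint [14] announced $\frac34$, but its author's later work [16] states $\frac7{10}$.) The ratio $\frac7{10}$ gives $\frac{13}{10}$ for lengths in $[1,2]$. When every length is exactly 1 or 2, the bounds $\frac{17}{12}$ [19] and $\frac43$ [6] were followed in 2004 by Bläser's $\frac54$ [5]. That bound comes from a $\frac34$-approximation for weights 0 and 1, for which Paluch [15] later found a combinatorial algorithm. We know of no improvement on either number. In undirected graphs, by comparison, Serdyukov's $\frac34$ [18] has been raised to $\frac45$ [8].

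In this paper we pass both directed bounds, and we remove the restriction to two lengths. For an arc $(u,v)$, write
$$\bar w(u,v)=\max\{w(u,v),\,w(v,u)\}.$$
Our main theorem gives an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, for arbitrary nonnegative rational weights, finds a path set $F$ with
$$w(F)\;\ge\; w(P)-\left(\tfrac14-c_0\right)\bar w(P)\qquad\text{for every path set }P. \tag{1}$$
With $c=c_0/2$, this implies:

- ratio $\frac34+c$ for directed path cover;
- ratio $\frac34+c$ for Max ATSP when opposite arcs of positive weight have equal weight;
- ratio $1+(\frac14-c)(a-1)$ for shortest directed tours with lengths in $[1,a]$, and in particular $\frac54-c$ for $[1,2]$.

The constant is far too small to matter in practice. What the theorem shows is that $\frac34$ and $\frac54$ are not the approximation thresholds of these problems.

The number $\frac34$ arises when a matching worth half the optimum and a relaxed cycle cover worth the whole optimum are divided between two path sets. We gain an extra arc wherever the matching and the cover both agree with one short piece of a path. To create such agreements, we maintain a fractional *guess* at the optimal path set and run a local search that rewards partial agreement with pieces the guess considers likely. If too much of the guess is scattered over unlikely arcs, a different local search lets us collect almost all of that scattered weight. Whenever either search falls short, it produces a linear inequality that corrects the guess.

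Several ingredients have precedents. The combination of a matching with a cover is due to Serdyukov [18], and its directed form rests on the Path-Coloring Lemma of [11]. Our relaxed cover is a reweighted form of Paluch's [15], which uses the half-edges of [17]. The outer loop is a round-or-cut scheme [7], implemented by the relaxation method [1]. The searches are non-oblivious in the sense of [10], and Lemma 2 is related to exchange arguments for matroids [12]. Separating likely from unlikely edges is an idea from stochastic matching [3], and the random layering in Lemma 3 comes from work on linear arboricity [2].

## 2 Finding Heavy Paths in a Directed Graph

Assume that some weight is positive. Scale the weights so that a maximum $\bar w$-weight matching in the underlying undirected graph has weight 1. Orienting that matching gives a path set of weight 1. Every path set splits into two matchings, so it has $\bar w$-weight at most 2.

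Give each vertex $u$ two *ports*, $u^+$ and $u^-$, and view the arc $(u,v)$ as the edge $u^+v^-$ of a bipartite *port graph*. A matching in this graph is a collection of disjoint directed paths and cycles, and it splits into three undirected matchings. By König's edge-coloring theorem,
$$\text{an arc set with at most $d$ arcs at each port has $\bar w$-weight at most $3d$.} \tag{2}$$

A *site* $Q$ consists of a *middle arc* $g=(u,v)$ of positive weight and two *sides*. The side at $u$ is either an arc entering $u$ or a number in $\{0,\frac1{15},\dots,\frac{14}{15}\}$. The side at $v$ is either an arc leaving $v$ or such a number. The arcs of $Q$ must form a simple path, and its numbers must sum to at most $\frac{14}{15}$. Put $w(Q)=w(g)$. A path set $P$ *contains* $Q$ if

- $P$ contains the arcs of $Q$, and
- at each side that is a number $\alpha$, the arc of $P$ adjacent to $g$ on that side, if there is one, has $\bar w$-weight at most $\alpha w(g)$.

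The *characteristic vector* $\xi$ of $P$ has a 0/1 coordinate for every arc and every site, recording which of them $P$ contains. A *guess* is any vector $x$ with the same $O(n^4)$ coordinates, each in $[0,1]$, where $n$ is the number of vertices. We write $w(x)=\sum_e w(e)x_e$, summing over arcs, and $x_A$ for the restriction of $x$ to an arc set $A$.

A linear inequality is *valid* if all characteristic vectors satisfy it. Fix a small constant $\eta>0$. To *check* an inequality is to evaluate it at $x$. If it is violated by more than $\eta$, the current round ends and we use the inequality to correct $x$, as described in Section 2.4. Every inequality we check has polynomially bounded coefficients.

**Generic Algorithm (one round)**

**Step 1.** Check that each port carries at most one arc and that $\bar w(\xi)\le2$.

**Step 2.** For a small constant $\theta$, divide the arcs into $H=\{e:x_e\ge\theta\}$ and $S=\{e:x_e<\theta\}$.

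**Step 3.** If $\bar w(x_S)\ge0.36\,w(x_H)$, run Version 1. Otherwise run Version 2.

We will show that if $w(x)\ge0.99$ and no check fails, the round produces a path set whose weight exceeds $w(x)-\frac14\bar w(x)$ by an absolute constant.

### 2.1 Local Search

Both versions search among the matchings of an auxiliary graph $\Gamma$. For matchings $N$ and $T$, call the components $D_1,D_2,\dots$ of $N\triangle T$ the *pieces*. Each $N\triangle D_i$ is a matching. It agrees with $T$ at the vertices of $D_i$ and with $N$ at all other vertices.

**Lemma 1** Fix an integer $m\ge2$. Let $\Psi$ be a polynomially bounded, polynomial-time computable function on the matchings of $\Gamma$. In polynomial time we can find a matching $N$ with the following property. Every matching $N^*$ has a random subset $T$ that contains each edge of $N^*$ with probability exactly $1-1/m$, such that, in every outcome, each piece of $N\triangle T$ has at most $4m$ vertices and
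$$\sum_i\big(\Psi(N\triangle D_i)-\Psi(N)\big)\le\eta. \tag{3}$$

**Proof** Start with the empty matching. While changing at most $4m$ edges gives a matching that raises $\Psi$ by more than $\eta/|V(\Gamma)|$, make such a change. This takes polynomial time.

Given $N^*$, number its edges consecutively along each component of $N\triangle N^*$, and give the edges of $N\cap N^*$ the number 0. Obtain $T$ by deleting a uniformly random residue class modulo $m$. Each piece is then an alternating path or cycle with at most $2m-2$ edges of $T$, so it is an allowed change. There are at most $|V(\Gamma)|$ pieces, which gives (3). ■

### 2.2 Version 1

This version collects about $\frac23w(x_H)+w(x_S)$. Let $m$ be a large constant power of two, and set $\epsilon=1/m$ and $\theta=\epsilon^{11}$. Assume $\eta\le\epsilon/2$. In this subsection, $O(\cdot)$ hides only absolute constants that do not depend on $m$.

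For a matching $C$ of the port graph, let $\operatorname{cyc}(C)$ be the sum, over the directed cycles of $C$, of the smallest arc weight on the cycle. Our first lemma limits how many cycles the pieces can create.

**Lemma 2** Let $T$ be a path set, let $D_i$ be the pieces of $C\triangle T$, and let $C_i=C\triangle D_i$. Then
$$\sum_i\big(\operatorname{cyc}(C_i)-\operatorname{cyc}(C)\big)\le w(C)-3\operatorname{cyc}(C).$$

**Proof** Restrict all the sets to arcs of weight greater than $t$. It suffices to prove the inequality for these restrictions with unit weights, since we may then integrate over $t\ge0$.

Every cycle of $C$ has an arc outside $T$, so it meets some $D_i$. Call it *simple* if it meets only one. Suppose $C$ has $k_1$ simple cycles and $k_2$ others. Let $r$ be the total number of *new* cycles, meaning cycles of some $C_i$ that are not cycles of $C$. The left side is at most $r-k_1-2k_2$.

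Consider the incidence vectors of the $r$ new cycles and the $k_2$ nonsimple cycles. Each new cycle has an arc of $T\setminus C$ that lies on no other cycle in this list, and the cycles of $C$ are disjoint. Hence the vectors are linearly independent. They remain independent when restricted to $C\setminus T$, since a circulation supported on the path set $T$ is zero.

None of these cycles uses an arc of $K\setminus T$ for a simple cycle $K$. Indeed, each $C_i$ either omits all of $K\setminus T$ or has $K$ as a component. The restricted vectors therefore use at most $|C|-2k_1$ coordinates, so $r+k_2\le|C|-2k_1$. Thus $r-k_1-2k_2\le|C|-3(k_1+k_2)$. ■

We will choose $C\subseteq H$ and add arcs of $S$ at the ports that $C$ leaves free. Let $H_p$ and $S_p$ be the arcs of $H$ and $S$ at port $p$, and write $x(A)=\sum_{e\in A}x_e$. Put $q_p=1-(1-\epsilon)x(H_p)$. By Step 1,
$$q_p\ge\epsilon/2+(1-\epsilon)\,x(S_p). \tag{4}$$
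For a vector $y$ indexed by arcs, define
$$z_p(y)=\frac{1-y(H_p)}{q_p}-1.$$
The map $z$ is affine, and $z((1-\epsilon)x)=0$. We identify an arc set with its incidence vector. Thus $1+z_p(C)$ equals $1/q_p\le2/\epsilon$ if $p$ is free in $C$, and equals 0 otherwise.

Let $\omega_p=\sum_{e\in S_p}w(e)x_e$, so that $\sum_p\omega_p\le6$. For a vector $Z$ indexed by ports, define
$$A_p(Z)=\sum_{e=pp'\in S_p}x_eZ_{p'},\qquad L(Z)=(1-\epsilon)\sum_p\omega_pZ_p,$$
$$G(Z)=(1-\epsilon)\sum_{e=pp'\in S}w(e)x_eZ_pZ_{p'}-8\epsilon^{-7}\sum_p\omega_pA_p(Z)^2 .$$
Here $L$ is linear and $G$ is a quadratic form. We write $G(\cdot,\cdot)$ for the symmetric bilinear form with $G(Z,Z)=G(Z)$.

**Lemma 3** Let $C\subseteq H$ be a matching of the port graph, and let $Z=z(C)$. In polynomial time we can find a path set of weight at least
$$w(C)-\operatorname{cyc}(C)+w(x_S)+L(Z)+G(Z)-O(\epsilon).$$

**Proof** For $e=pp'\in S$, set
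$$y_e=(1-\epsilon)x_e(1+Z_p)(1+Z_{p'}).$$
This vector is supported on arcs between free ports, and $y_e\le4\epsilon^{-2}x_e$. By (4), the load $y(S_p)$ is at most $1+2|A_p(Z)|/\epsilon$.

We *trim* a nonnegative vector by dividing each entry by $\max\{1,\text{load}\}$ at each of its two ports. The result is a fractional matching. The fraction of an entry that is lost is at most the sum of the amounts by which its two loads exceed 1. Trimming $y$ therefore loses weight at most
$$8\epsilon^{-3}\sum_p\omega_p|A_p(Z)|\le48\epsilon+8\epsilon^{-7}\sum_p\omega_pA_p(Z)^2,$$
where we used $|A|\le\epsilon^4+\epsilon^{-4}A^2$. The trimmed vector $y'$ has entries at most $4\epsilon^9$, and
$$w(y')\ge w(x_S)+L(Z)+G(Z)-O(\epsilon).$$
Also $w(y')\le3$, by (2) and the integrality of the bipartite matching polytope.

Delete a lightest arc from each cycle of $C$. Regard the resulting paths, including isolated vertices, as nodes. Each arc in the support of $y'$ runs from the end of a path to the start of a path. Discard the arcs that return to their own path. By (2), this costs $O(\epsilon^9)$.

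Give the nodes uniform, 4-wise independent labels from $\{1,\dots,m\}$. Keep the arcs along which the label increases by exactly one, and give each kept arc the value $my'_e$. An arc is kept with probability $(m-1)/m^2$. Condition on the labels at the ends of a kept arc. At either of its ports, the load from the other arcs has mean at most 1 and variance at most $4\epsilon^8$. The arc itself adds at most $4\epsilon^8$. Trimming again thus gives a fractional matching of expected weight at least $w(y')-O(\epsilon)$.

Try every labeling in a 4-wise independent sample space of polynomial size, and take the heaviest integral matching of kept arcs that occurs. Adding it to the paths creates no cycle, since labels increase along its arcs. ■

**Version 1**

**Step 3a.** Apply Lemma 1 to the port graph on $H$ with
$$\Psi(C)=\tfrac23w(C)-\tfrac13\operatorname{cyc}(C)+L(z(C))+\tfrac12G(z(C)).$$
Call the result $C$, and let $Z=z(C)$.

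**Step 3b.** Check inequality (5) below.

**Step 3c.** Return the path set of Lemma 3.

**Lemma 4** If no check fails, Version 1 returns a path set of weight at least $\frac23w(x_H)+w(x_S)-O(\epsilon)$.

**Proof** Let $P$ be any path set, with characteristic vector $\xi$. Take $N^*=P\cap H$ in Lemma 1, and let $\Delta_i=z(C\triangle D_i)-Z$. These vectors have disjoint supports of size at most $4m$, their entries have absolute value at most $2/\epsilon$, and their sum is $z(T)-Z$.

We first bound $\sum_iG(\Delta_i)$. By (2), the arcs with both ports in a common piece have total weight at most $12m$. The first term of $G$ therefore contributes at most $48\theta\epsilon^{-3}$ in absolute value. For the second term,
$$\sum_iA_p(\Delta_i)^2\le\max_i|A_p(\Delta_i)|\cdot\sum_i|A_p(\Delta_i)|\le\frac{8m\theta}{\epsilon}\cdot\frac4\epsilon=32\theta\epsilon^{-3}.$$
Since $\theta=\epsilon^{11}$, we get $|\sum_iG(\Delta_i)|\le1600\epsilon$.

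Now sum the changes in $\Psi$ over the pieces.

- By Lemma 2, the first two terms contribute at least $\frac23w(T)-w(C)+\operatorname{cyc}(C)$.
- The third term contributes $L(z(T))-L(Z)$.
- The fourth term contributes $G(Z,z(T))-G(Z)+\frac12\sum_iG(\Delta_i)$.

Apply (3) and take expectations. With $\zeta=z((1-\epsilon)\xi)$, we obtain
$$w(C)-\operatorname{cyc}(C)+L(Z)+G(Z)\ \ge\ \tfrac23(1-\epsilon)w(\xi_H)+L(\zeta)+G(Z,\zeta)-801\epsilon. \tag{5}$$
The matching $C$ does not depend on $P$, so (5) is a valid linear inequality in $\xi$. At $\xi=x$ we have $\zeta=0$. If the check succeeds, Lemma 3 gives the claimed weight. ■

### 2.3 Version 2

We start with a simple variant that achieves (1) with $c_0=0$, and then use sites to improve it. Both variants need the following lemma, which is stated in [11] without proof; see also [4, 13]. We include a proof for completeness. A *path coloring* is a partition of the arcs of a multigraph into two path sets.

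**Lemma 5 (Path-Coloring Lemma)** Suppose that a directed multigraph has no loops or 2-cycles, that its indegrees and outdegrees are at most 2, and that its total degrees are at most 3. Then a path coloring can be found in polynomial time.

**Proof** After attaching pendant arcs, we may assume that each vertex is a source, a sink, a *fork* (one arc in, two out), or a *join* (two in, one out). We use induction on the number of arcs within this class.

Suppose some arc connects two forks or two joins. Every directed triangle has such an arc, and if there is a directed triangle we choose the arc on one. By symmetry, say it is an arc $(t,v)$ between joins. Let $(r,v)$ and $(v,u)$ be the other arcs at $v$. Delete $v$ and add the arc $(r,u)$, so that $t$ becomes a sink. A path coloring of the new graph extends to the old one: give $(r,v)$ and $(v,u)$ the color of $(r,u)$, and give $(t,v)$ the other color.

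Induction applies unless $(u,r)$ is an arc. In that case the old graph has a triangle, so $(t,v)$ lies on one, and hence $(u,t)$ is an arc. Consider the third arc at $r$ in the new graph.

- If it is an entering arc $(s,r)$, replace $r$ and $u$ by an arc $(s,t)$. Afterwards, give its color to $(s,r)$, $(r,u)$, and $(u,t)$, and the other color to $(u,r)$.
- If it leaves $r$, contract $r$ and $u$ to a source. Afterwards, color each arc of the 2-cycle differently from the other arc with the same tail.

Neither reduction leaves a 2-cycle, and neither extension creates a monochromatic cycle.

We may now assume that every cycle alternates between forks and joins. Each cycle then has at least two arcs running from a join to a fork. Such arcs are alone at both their ports. Leave them uncolored, and properly 2-color the other edges of the port graph. For each color, list the cycles formed by the arcs of that color together with the uncolored arcs. Each listed cycle has at least two uncolored arcs, and each uncolored arc lies on at most two listed cycles. By Hall's theorem, we can assign the listed cycles distinct uncolored arcs lying on them. Give each assigned arc the color opposite to its cycle, and color the rest arbitrarily. ■

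Let $M$ be a matching in the underlying undirected graph, and put $\hat w=2w-\bar w\le w$. We define a graph $\Gamma(M)$ with edge weights $\ell$. Its vertices are the ports, together with a vertex $u^\circ$ for each $u$ covered by $M$. Each edge represents an arc.

- If $\{u,v\}\notin M$, the *plain* edge $u^+v^-$ represents $(u,v)$ and has weight $\hat w(u,v)$.
- If $\{u,v\}\in M$, the edges $u^\circ u^+$ and $v^\circ v^-$ each represent $(u,v)$, and the edges $v^\circ v^+$ and $u^\circ u^-$ each represent $(v,u)$. The edge $u^\circ v^\circ$ represents a heavier one of these two arcs. Each of the five edges has the $w$-weight of its arc.

A path set $P$ defines a matching $N_P$ of $\Gamma(M)$. Take the plain edges that represent arcs of $P$. For each $\{u,v\}\in M$, take $u^\circ u^+$ and $v^\circ v^-$ if $(u,v)\in P$, take the symmetric pair if $(v,u)\in P$, and take $u^\circ v^\circ$ otherwise. Then
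$$\ell(N_P)=\bar w(M)+\hat w(P). \tag{6}$$

**Lemma 6** From any matching $N$ of $\Gamma(M)$, we can compute two path sets of total weight at least $\ell(N)$.

**Proof** Let $D$ be the multigraph of arcs represented by $N$. The arcs at a vertex $u$ come from the edges of $N$ at $u^+$, at $u^-$, and at $v^\circ$, where $v$ is the partner of $u$ in $M$, if any. So $D$ has the degree bounds of Lemma 5. Moreover, any two vertices are joined by at most two arcs.

Suppose a 2-cycle on $u,v$ has one outside arc entering $u$ and another leaving $v$. A 2-cycle on a pair of $M$ uses both out-ports or both in-ports, so this one must consist of plain edges. Their $\ell$-weights sum to $2\min\{w(u,v),w(v,u)\}$. Replace the 2-cycle by two copies of $(u,v)$. After all such replacements, we still have $w(D)\ge\ell(N)$.

Contract every doubled arc and every remaining 2-cycle; these are pairwise vertex-disjoint. A doubled arc becomes a vertex with at most one arc in each direction. A 2-cycle becomes a source or sink of degree at most 2.

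Any 2-cycle in the contracted graph passes through a contracted vertex of degree 2. Delete such vertices until no 2-cycle remains, apply Lemma 5, and restore them in reverse order. A restored 2-cycle has at most one outside arc, so we can give its arcs different colors without a conflict at any port.

Finally, undo the contractions. A doubled arc gets one copy in each color, which creates no monochromatic cycle. At a contracted source or sink the outside arcs have distinct colors, so the 2-cycle can be colored as in the proof of Lemma 5. ■

**Version 2, Simple Variant**

**Step 3a.** Compute a maximum $\bar w$-weight matching $M$.

**Step 3b.** Compute a maximum-weight matching $N$ of $\Gamma(M)$, and return the heavier path set of Lemma 6.

For every path set $P$ we have $\bar w(M)\ge\frac12\bar w(P)$. By (6), the simple variant returns weight at least $w(P)-\frac14\bar w(P)$.

To do better, we double some additional arcs. Say that $M$ *prepares* a site $Q$ if

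- every side that is an arc joins a pair of $M$, and
- at every side that is a number $\alpha$, the corresponding end of the middle arc is either uncovered by $M$ or covered by an edge of $\bar w$-weight at most $\alpha w(Q)$.

In that case neither the ends of the middle arc nor the first and last vertices of $Q$ form a pair of $M$. A matching $N$ of $\Gamma(M)$ *realizes* a prepared site if

- $N$ contains the plain edge of the middle arc,
- $N$ contains $s^\circ s^+$ and $t^\circ t^-$ for each side that is an arc $(s,t)$, and
- $N$ omits the plain edge from the last vertex of $Q$ to the first.

If $P$ contains a prepared site, then $N_P$ realizes it. The third condition holds because $P$ has no cycle.

**Lemma 7** If $N$ realizes a family of vertex-disjoint sites, then we can compute two path sets of total weight at least $\ell(N)+\frac1{15}\sum_Qw(Q)$, where the sum is over that family.

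**Proof** Form $D$ as in Lemma 6, and consider a site with middle arc $g=(u,v)$. Suppose its side at $u$ is a number $\alpha$. If $u$ has a partner $s$ in $M$ and $N$ covers $s^\circ$, delete the arc represented by the edge at $s^\circ$. This costs at most $\alpha w(g)$. It leaves at $u$ only $g$ and at most one entering arc. Treat a numerical side at $v$ symmetrically. Then add a second copy of $g$. The net gain is at least $w(g)/15$, and no deletion touches the path of another site.

Every arc of the site is now doubled. The only other arcs at its vertices are at most one entering the first vertex and at most one leaving the last. Their other ends lie outside the site, by the third condition. We can therefore contract the whole path just as we contracted a doubled arc, and the rest of the proof of Lemma 6 applies unchanged. ■

It remains to prepare and realize enough sites without paying more than they are worth. The next lemma does both jobs. Call a property of matchings *local* if it is a conjunction of at most six clauses, each depending only on which edge, if any, covers one specified vertex. Preparing a given site and realizing a given site are both local properties.

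**Lemma 8** Fix $0<\tau\le1$ and an integer $k\ge12$, and put $\rho=\frac12(\tau/24)^6$. Let a graph have polynomially bounded edge weights $\ell$, and let a list of local properties $Q$ have bonuses $\lambda_Q\in[0,1]$. Write $\lambda(N)$ for the total bonus of the properties that $N$ satisfies. In polynomial time we can compute a matching $N$ and numbers $h_Q\in[0,1]$ such that every matching $N^*$ obeys
$$\ell(N)+\lambda(N)\ \ge\ \left(1-\tfrac1k\right)\ell(N^*)+\rho\sum_Q\lambda_Q+\sum_Qh_Q\big(\mathbf 1[N^*\text{ satisfies }Q]-\tau\big)-\eta .$$

**Proof** Let $\gamma=\tau/24$, and let $d_Q(N)$ count the clauses of $Q$ that $N$ violates. Apply Lemma 1, with $k$ in place of $m$, to
$$\Psi(N)=\ell(N)+\tfrac1{12}\sum_Q\lambda_Q\gamma^{d_Q(N)}.$$
Fix $Q$, and let $d=d_Q(N)$ for the resulting matching $N$. Set $h_Q=\lambda_Q\gamma^{d-1}/24$ if $d\ge1$, and $h_Q=0$ otherwise.

At most six pieces affect $Q$, and each lowers $\gamma^{d_Q}$ by at most $\gamma^d$. If $T$ satisfies $Q$ and $d\ge1$, then no piece lowers it and some piece raises it to at least $\gamma^{d-1}$. If $N^*$ satisfies $Q$, then $T$ does so with probability at least $1-6/k\ge\frac12$. Hence the expected contribution of $Q$ to the left side of (3) is at least
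$$h_Q\mathbf 1[N^*\text{ satisfies }Q]-\tfrac12\lambda_Q\gamma^d .$$
If $d\ge1$, then $\tau h_Q=\lambda_Q\gamma^d$, so $-\frac12\lambda_Q\gamma^d\ge-\tau h_Q+\rho\lambda_Q$. If $d=0$, then $-\frac12\lambda_Q\ge-\lambda_Q+\rho\lambda_Q$. The expected contribution of $\ell$ is $(1-1/k)\ell(N^*)-\ell(N)$. Substituting these bounds into (3) proves the lemma. ■

The constant $\rho$ does not depend on $k$ or $\eta$, so we can make the error terms smaller than the gain.

We next select the sites. Let $\mathcal Q_H$ be the set of sites whose arcs all lie in $H$. We claim that
$$\sum_{Q\in\mathcal Q_H}w(Q)\xi_Q\ \ge\ w(\xi_H)-\tfrac52\bar w(\xi_S) \tag{7}$$
is valid. Given $P$ and an arc $g\in P\cap H$ of positive weight, let $b(g)$ be the total $\bar w$-weight of the arcs of $P\cap S$ adjacent to $g$. If $b(g)\le\frac45w(g)$, then $P$ contains a site of $\mathcal Q_H$ with middle arc $g$. To build it, use adjacent arcs of $P\cap H$ as sides, and at each other side use the smallest admissible number. These numbers sum to at most $\frac45+\frac2{15}=\frac{14}{15}$. The remaining arcs $g$ have total weight at most $\frac54\sum_gb(g)\le\frac52\bar w(P\cap S)$, which proves (7).

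**Lemma 9** There are $\tau,\beta>0$, depending only on $\theta$, with the following property. Suppose that $\eta\le0.01$, that $w(x)\ge0.99$, that $\bar w(x_S)<0.36\,w(x_H)$, and that Step 1 and the check of (7) succeed. Then we can find a family $\mathcal Q$ of vertex-disjoint sites such that $x_Q\ge2\tau$ for all $Q\in\mathcal Q$ and $\sum_{Q\in\mathcal Q}w(Q)\ge\beta$.

**Proof** The hypotheses give $w(x_H)\ge0.99/1.36$. By (7),
$$\sum_{Q\in\mathcal Q_H}w(Q)x_Q\ge0.1\,w(x_H)-\eta\ge0.06.$$
Each port has at most $2/\theta$ arcs of $H$. Together with (2), this gives a constant $K=K(\theta)\ge1$ such that each vertex lies in at most $K$ sites of $\mathcal Q_H$ and $\sum_{Q\in\mathcal Q_H}w(Q)\le K$.

Put $\tau=0.005/K$. Sites with $x_Q<2\tau$ contribute at most $0.01$ to the displayed sum, so the others have total weight at least $0.05$. Choose disjoint sites from these greedily, heaviest first. A site has at most four vertices, so we obtain weight at least $\beta=0.05/(4K)$. ■

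**Version 2, Real Variant**

**Step 3a.** Check (7), and compute $\mathcal Q$ by Lemma 9.

**Step 3b.** Apply Lemma 8 to the underlying undirected graph with weights $\bar w$. Offer the bonus $\rho w(Q)/15$ for preparing each $Q\in\mathcal Q$. Call the result $M$, and check (8) below.

**Step 3c.** Apply Lemma 8 to $\Gamma(M)$. Offer the bonus $w(Q)/15$ for realizing each prepared $Q\in\mathcal Q$. Call the result $N$, and check (9) below.

**Step 3d.** Return the heavier path set of Lemma 7.

**Lemma 10** Under the hypotheses of Lemma 9, if no check fails, the real variant returns a path set of weight at least
$$w(x)-\tfrac14\bar w(x)+\frac{\rho^2\beta}{30}-\frac3k-2\eta .$$

**Proof** Let $\mathcal Q'\subseteq\mathcal Q$ be the prepared sites and $\mathcal Q''\subseteq\mathcal Q'$ the realized ones. Let $W'$ and $W''$ be their total weights.

Split any path set $P$ into two matchings by taking alternate arcs. If $P$ contains $Q$, the matching that omits the middle arc prepares $Q$. Averaging the inequality from Step 3b over these two choices of $N^*$ shows that
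$$\bar w(M)+\frac{\rho W'}{15}\ \ge\ \left(1-\tfrac1k\right)\frac{\bar w(\xi)}2+\frac{\rho^2\beta}{15}+\sum_{Q\in\mathcal Q}h_Q\left(\frac{\xi_Q}2-\tau\right)-\eta \tag{8}$$
is valid. In Step 3c, take $N^*=N_P$ and use (6). Writing $h'_Q$ for the coefficients from that step, we obtain the valid inequality
$$\ell(N)+\frac{W''}{15}\ \ge\ \left(1-\tfrac1k\right)\big(\bar w(M)+\hat w(\xi)\big)+\frac{\rho W'}{15}+\sum_{Q\in\mathcal Q'}h'_Q(\xi_Q-\tau)-\eta . \tag{9}$$
At $\xi=x$, both sums are nonnegative because $x_Q\ge2\tau$. Also $\bar w(M)\le1$ and $\hat w(x)\le\bar w(x)\le3$. Adding the two checked inequalities gives
$$\ell(N)+\frac{W''}{15}\ \ge\ \hat w(x)+\tfrac12\bar w(x)+\frac{\rho^2\beta}{15}-\frac6k-4\eta .$$
By Lemma 7, the output has at least half this weight. ■

### 2.4 Combining the Versions

**Lemma 11** There is an absolute constant $\kappa\in(0,0.003]$, and a choice of the constants $m$, $k$, and $\eta\le\kappa/4$, with the following property. If $w(x)\ge0.99$ and no check fails, a round returns a path set of weight at least $w(x)-\frac14\bar w(x)+\kappa$.

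**Proof** Put $h=w(x_H)$ and $s=\bar w(x_S)$, so that $0.99\le h+s\le\bar w(x)$. If $s\ge0.36h$, then $3s-h\ge(h+s)/17$. By Lemma 4, Version 1 exceeds $w(x)-\frac14\bar w(x)$ by at least
$$\frac{3s-h}{12}-O(\epsilon)\ \ge\ 0.004-O(\epsilon).$$
Choose $m$ so that this is at least $0.003$. That choice fixes $\theta$, $\tau$, $\beta$, and $\rho$. Let $\kappa=\min\{0.003,\ \rho^2\beta/60\}$. Finally, choose $k\ge6/\kappa$ and $\eta\le\min\{\epsilon/2,\ \kappa/4\}$. Lemma 10 then covers the case $s<0.36h$. ■

**Theorem 1** There is an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a complete directed graph with nonnegative rational weights, finds a path set $F$ such that every path set $P$ satisfies
$$w(F)\ge w(P)-\left(\tfrac14-c_0\right)\bar w(P).$$

**Proof** Let $c_0=\kappa/6$ and $\sigma(x)=w(x)-(\frac14-c_0)\bar w(x)$. Let $\xi^*$ be a characteristic vector that maximizes $\sigma$. We keep the best path set found so far and call its weight $B$. Initially $B=1$ and $x=0$.

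Begin each round by checking the additional inequality $\sigma(\xi)\ge B$. If this check succeeds, then $w(x)\ge\sigma(x)\ge0.99$. If all the other checks succeed as well, then Lemma 11 and $\bar w(x)\le3$ give a path set of weight at least
$$\sigma(x)-3c_0+\kappa\ \ge\ B+\eta .$$
Since $B\le2$, there are at most $1/\eta$ such rounds.

In every other round, we hold an inequality $f\cdot\xi\ge b$ with $f\cdot x<b-\eta$. Here $\|f\|_2\le U$ for a fixed polynomial $U=U(n)$. As long as $B<\sigma(\xi^*)$, the vector $\xi^*$ satisfies this inequality. Replacing $x$ by $x+\eta f/U^2$ then reduces $\|x-\xi^*\|_2^2$ by at least $\eta^2/U^2$. Clipping the coordinates to $[0,1]$ does not increase this distance. Rounding them to a sufficiently fine grid of inverse-polynomial spacing preserves at least half of the reduction and keeps the bit lengths bounded.

The initial squared distance is $O(n^4)$. Therefore $B\ge\sigma(\xi^*)$ after a fixed polynomial number of rounds. ■

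## 3 Long and Short Tours

Let $c=c_0/2$. Instances with $n<1/c$ can be solved by enumeration, so we assume $1/n\le c$.

**Theorem 2** Suppose that $w(u,v)=w(v,u)$ whenever both are positive. Then a maximum-weight path set and a maximum-weight tour can each be approximated within $\frac34+c$ in deterministic polynomial time. In particular, this holds for weights 0 and 1.

**Proof** After its zero-weight arcs are deleted, any path set $P$ has $\bar w(P)=w(P)$. Theorem 1 therefore returns weight at least $(\frac34+c_0)w(P)$. For tours, take $P$ to be an optimal tour without its lightest arc, and complete the output to a tour. The resulting ratio is at least $(1-1/n)(\frac34+2c)\ge\frac34+c$. ■

The next theorem places no condition on opposite arcs.

**Theorem 3** Given a complete directed graph with rational lengths in $[1,a]$, we can find in deterministic polynomial time a tour whose length is at most $1+(\frac14-c)(a-1)$ times the minimum. For lengths in $[1,2]$, the ratio is $\frac54-c$.

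**Proof** Give an arc of length $d$ the weight $a-d$, so that $\bar w\le a-1$ on every arc. Let $\mathrm{OPT}\ge n$ be the minimum tour length, and let $P$ be a shortest tour with one arc removed. Then
$$w(P)\ge an-\mathrm{OPT}-(a-1)\qquad\text{and}\qquad\bar w(P)\le(a-1)n.$$
Any tour containing the path set $F$ of Theorem 1 has length at most
$$an-w(F)\ \le\ \mathrm{OPT}+(a-1)\left(1+\left(\tfrac14-2c\right)n\right)\ \le\ \mathrm{OPT}+\left(\tfrac14-c\right)(a-1)\,n .$$
The theorem follows from $n\le\mathrm{OPT}$. ■

## 4 Concluding Remarks

Inequality (1) weakens when an optimal tour uses arcs whose reverses are heavier. For this reason we obtain no improvement for Max ATSP with unrestricted weights, or for shortest superstrings. Since a maximum matching always gives weight $\frac12\bar w(P)$, proving (1) with $c_0=\frac1{12}$ would give ratio $\frac34$ for path sets under all weights.

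Our constant is much smaller than that. The main losses are the tiny threshold $\theta$ and the sixth power in Lemma 8, which is applied twice. A substantial constant would seem to require a better treatment of guesses that divide each port among a moderate number of arcs.
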